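# Near-Optimal Degree Bounds for Generating Equivariant Graph Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Puny et al. (2023) gave a basis $\{P_H\}$ of the equivariant graph polynomials, indexed by multigraphs, and used its degrees to grade the expressive power of graph neural networks. The basis is infinite. For $n$-node graphs, the best published bound on the degree at which it generates everything is $O(n^4)$. This paper determines the generating degree on families of graphs of any given size, up to logarithmic factors, when the coefficients are polynomials in the power sums of the entries. First, we prove that basis elements of degree $O(n^2\log n\,(m+\log^2 n))$ generate all equivariant polynomials on any set of $2^m$ weighted graphs, and on continuous families of the same complexity. The representation matches all derivatives up to order $n$, and its coefficients are bounded independently of the family. Second, we prove a lower bound of $\Omega(n^2(1+m/\log n))$ for $m\le 2n^2$. Finally, we deduce that on any bounded set of graphs, every smooth equivariant map is an entrywise Lipschitz function of the basis elements of degree $O(n^2\log^3 n)$.

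## 1 Introduction

Equivariant polynomials give a concrete way to compare graph neural networks (GNNs). Puny et al. (2023) showed that these polynomials have a basis $\{P_H\}$, where $H$ is a multigraph whose number of edges is the degree of $P_H$. They ranked a model by the degree up to which it can compute the basis, and strengthened models by supplying missing basis elements as features.

Their theorem does not say where this hierarchy can be stopped. For a fixed number of nodes $n$, basis elements of high degree are sums of products of lower ones. Classical invariant theory guarantees this beyond degree $\binom{n^2}{2}$, and no bound of smaller order has been published. Even for the weaker task of telling weighted graphs apart, the best published bound is cubic (Hordan et al., 2026).

The aim of this paper is to truncate the basis at a much lower degree. A learning problem usually involves a data set or a parametric family of graphs, so we let the degree depend on the size of that family.

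Our first contribution is a generation theorem. On any set of $n^{O(\log n)}$ weighted graphs, basis elements with $O(n^2\log^3 n)$ edges reproduce every equivariant polynomial. They do so to order $n$, with coefficients that stay bounded when graphs collide or acquire symmetries. For larger families, the degree grows linearly in the logarithm of the size.

Our second contribution is a lower bound that matches this trade-off within a factor $O(\log^3 n)$, from a single graph up to the space of all graphs.

Our third contribution needs no restriction on the size of the family. On any bounded set, every smooth equivariant map is a Lipschitz readout of basis elements of nearly quadratic degree.

## 2 Generating Equivariant Graph Polynomials

A graph on $n\ge2$ nodes is a matrix $X\in\mathbb R^{n^2}$. A permutation $g\in S_n$ acts by $(g\cdot X)_{ij}=X_{g^{-1}(i),g^{-1}(j)}$. A map $P:\mathbb R^{n^2}\to\mathbb R^{n^2}$ is *equivariant* if $P(g\cdot X)=g\cdot P(X)$ for all $g$ and $X$. Throughout, $\ell=\lceil\log_2 n\rceil$.

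A directed multigraph $H=(V,E,(a,b))$ with two marked nodes, possibly equal, defines

$$
P_H(X)_{ij}=\sum_{\substack{\phi:V\to[n]\\ \phi(a)=i,\ \phi(b)=j}}\ \prod_{(r,s)\in E}X_{\phi(r)\phi(s)} .
$$

Let $\mathcal H_D$ be the finite set of isomorphism types of such $H$ with at most $D$ edges, at most $n$ nodes, and no isolated unmarked node. Theorem 2.1 of Puny et al. (2023) states that $\{P_H:H\in\mathcal H_D\}$ is a basis of the equivariant polynomials of degree at most $D$.

### 2.1 A finite generating set

We multiply basis elements by polynomials in the power sums $p_k(X)=\sum_{i,j}X_{ij}^k$. That is, we consider expressions

$$
\tilde P=\sum_{H\in\mathcal H_D}c_H(p_1,\dots,p_{n^2})\,P_H, \tag{1}
$$

where the $c_H$ are real polynomials. The size of a family of graphs is measured as follows.

**Definition 2.1.** Let $m\ge0$ be an integer. A set $W\subseteq\mathbb R^{n^2}$ has *complexity at most $m$* if, for each $k\le n^2$, the restrictions to $W$ of the homogeneous polynomials of degree $k$ span a space of dimension at most $2^m$.

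**Examples.**

- Any set of at most $2^m$ graphs has complexity at most $m$.
- The image of a polynomial map $\mathbb R^\kappa\to\mathbb R^{n^2}$ of degree $\Delta$ has complexity at most $\lceil\kappa\log_2(\Delta n^2+1)\rceil$.
- The whole space has complexity at most $2n^2$.

**Theorem 2.2 (Low-degree generation).** *Let $m\ge 0$ and*

$$
D=1000\,n^2\,\ell\,(m+\ell^2).
$$

*For every equivariant polynomial $P$ there is a constant $C=C(P,m)$ with the following property. For every $W\subseteq\mathbb R^{n^2}$ of complexity at most $m$, there is a polynomial $\tilde P$ of the form (1) such that:*

*(a) $\tilde P$ and $P$ agree on $W$, together with all their partial derivatives of order at most $n$;*

*(b) every $c_H$ has degree at most $\deg P$ and coefficients of absolute value at most $C$.*

The degree $D$ does not depend on $P$, and the constant $C$ does not depend on $W$.

*Proof idea.* A polynomial in the entries among $v$ nodes sees at most $n^v$ relabelings of a graph. Counting dimensions therefore gives many low-degree polynomials that vanish on $S_n\cdot W$. We add the power sums and study the variety cut out in degree $k$. For small $k$, every small block of the matrix has few independent entries on this variety. For large $k$ the same holds for every row and column, so a few columns determine all but $k$ entries, and the power sums determine the rest. Summing the dimensions over $k$ bounds the generating degree. The argument uses only closed conditions on the vanishing polynomials, so compactness gives (b). Appendix A contains the proof.

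Both the factor $n^2$ and the linear growth in $m$ are necessary.

**Theorem 2.3 (Lower bounds).** *Let $n\ge3$.*

*(a) There is a graph $X$ such that, if the matrices $P_H(X)$, $H\in\mathcal H_D$, span $P(X)$ for every equivariant polynomial $P$, then $D\ge (n^2-2n-4)/8$.*

*(b) For each integer $1\le a\le (n^2-n)/2$ there is an affine subspace $W$ of complexity at most $6a\ell$ such that, if every equivariant polynomial agrees on $W$ with an expression (1), then $D\ge a(n^2-n)/8$.*

*Proof idea.* Both examples place roots of unity on the edges. Low-degree polynomials then produce too few frequencies. Appendix B contains the proof.

Let $D^*(n,m)$ be the least degree for which Theorem 2.2 holds. For $0\le m\le 2n^2$, the two theorems give

$$
\Omega\big(n^2(1+m/\log n)\big)\ \le\ D^*(n,m)\ \le\ O\big(n^2\log n\,(m+\log^2 n)\big).
$$

### 2.2 Generalizations and discussion

**Other outputs.** The proof treats each output entry separately and symmetrizes at the end. Theorem 2.2 therefore holds with the same $D$ for invariant polynomials and for tensor outputs of any order, with $\{P_H\}$ replaced by a basis of the corresponding polynomials of degree at most $D$.

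**What is not proved.** The constant $C$ comes from compactness, and we give no estimate for it. Theorem 2.3(b) concerns coefficients that are polynomials in the power sums. With arbitrary invariant polynomials as coefficients, nearly quadratic degree might suffice on all of $\mathbb R^{n^2}$ at once. We do not settle this.

## 3 Expressive Power of Low-Degree Features

Let $D=1000\,n^2\ell(1+\ell^2)=O(n^2\log^3 n)$. Attach to each entry of a graph the feature vector

$$
\Theta(X)_{ij}=\big(P_H(X)_{ij}\big)_{H\in\mathcal H_D}.
$$

Since the constant in Theorem 2.2 is the same for all pairs of graphs, we obtain a statement about arbitrary bounded domains.

**Corollary 3.1 (Lipschitz readout).** *Let $F:\mathbb R^{n^2}\to\mathbb R^{n^2}$ be equivariant and $C^\infty$, and let $\Omega\subset\mathbb R^{n^2}$ be bounded. There is a Lipschitz function $\varphi$ such that*

$$
F(X)_{ij}=\varphi\big(\Theta(X)_{ij}\big)\qquad\text{for all }X\in\Omega,\ i,j\in[n].
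$$

*Proof idea.* Apply Theorem 2.2 to $W=\{X,Y\}$ and use (b). Appendix C contains the proof.

Thus a model that computes these features on $\Omega$ with error $\varepsilon$ computes $F$ with error $O(\varepsilon)$ after an entrywise readout. Injectivity of a feature map gives no such guarantee. For example, $t\mapsto(t^2,t^3)$ is injective, but $t$ is not a Lipschitz function of $(t^2,t^3)$ near $0$.

## 4 Related Work

**Bases of graph polynomials.** Maron et al. (2019) described the linear equivariant maps on graphs, and Puny et al. (2023) described all degrees. These are vector space bases, and neither work bounds the generating degree. We use the latter theorem to expand polynomials whose degree we have already reduced.

**Generating degree.** Polynomials in $N$ variables are generated over the symmetric polynomials in degree $\binom N2$. This underlies the bounds of Garsia and Stanton (1984) and Göbel (1995) for permutation groups. With $N=n^2$ it gives an identity (1) on the whole space with $D=\binom{n^2}{2}$. Thiéry (2000) refined the bound by $O(n)$ for invariants of undirected graphs, and his computations suggest that these invariants are generated in quadratic degree. Kohls and Sezer (2014) discuss the link between generating degrees and the top degree of a quotient by invariants. Blum-Smith and Derksen (2025) study generation of rational invariants, which concerns generic inputs only.

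**Separating degree.** Hordan et al. (2026) proved that the degree needed to separate weighted graphs lies between $\Omega(n^2)$ and $O(n^3)$. Separation gives no polynomial identities on continuous families, no control of derivatives and no uniform bounds. The example in Theorem 2.3(a) uses two cycles of coprime lengths, as their lower bound does.

**Techniques.** Comparing a count that is exponential in the number of edges with the number of relabelings goes back to Müller (1977). Bounding a top degree by a regular sequence (Lemma A.2) is a standard tool of commutative algebra. The main new step is the dimension estimate in Lemma A.3.

## 5 Conclusions

We determined, up to logarithmic factors, how much of the basis $\{P_H\}$ is needed to generate all equivariant polynomials over the power sums on a family of given complexity. Nearly quadratic degree suffices for families of quasi-polynomial size, and for Lipschitz readouts on all bounded domains. It remains open to remove the logarithms, to estimate the constants, and to decide whether general invariant coefficients eliminate the dependence on $m$.

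## A Proof of Theorem 2.2

**Notation.** Put

$$
N=n^2,\qquad \mu=m+\ell+1,\qquad k_0=6n\mu,\qquad k_*=\min(k_0,N).
$$

Let $R=\mathbb C[X_{ij}]$, and let $R_k$ be its homogeneous part of degree $k$, with the Euclidean norm on coefficients. For $S\subseteq[n]$, let $R_k(S)\subseteq R_k$ consist of the forms in the entries $X_{ij}$ with $i,j\in S$. Let $\mathfrak p$ be the ideal $(p_1,\dots,p_N)$.

A tuple $\mathcal A=(A_1,\dots,A_{k_*})$ of subspaces $A_k\subseteq R_k$ is *admissible* if

$$
\dim R_k(S)-\dim\big(A_k\cap R_k(S)\big)\le 2^m n^{|S|}\qquad\text{for all }k\le k_*,\ S\subseteq[n]. \tag{2}
$$

For an admissible $\mathcal A$, let $\mathfrak a$ be the ideal generated by the $A_k$, and put $\mathfrak b=\mathfrak a+\mathfrak p$. For $k\ge1$, let $Z_k\subseteq\mathbb C^N$ be the zero set of $\mathfrak b_k=\mathfrak b\cap R_k$, and let $\delta(k)=\dim Z_k$.

Since $R_1\mathfrak b_k\subseteq\mathfrak b_{k+1}$, we have $Z_1\supseteq Z_2\supseteq\cdots$. In particular $p_1,\dots,p_k$ vanish on $Z_k$ for $k\le N$, and Newton's identities give $Z_N=\{0\}$.

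We use three lemmas, proved after the theorem.

**Lemma A.1.** *If $W$ has complexity at most $m$, the spaces $A_k=\{f\in R_k: f=0\text{ on }S_n\cdot W\}$ form an admissible tuple.*

**Lemma A.2.** *For every admissible tuple, $R_e\subseteq\mathfrak b$ whenever $e>\sum_{k=1}^N\delta(k)$.*

**Lemma A.3.** *For every admissible tuple:*

*(i) if $4\mu\le k\le k_*$, then $\delta(k)\le 256\,\ell^2N/k+\mu+\ell n$;*

*(ii) if $k_0\le k\le N$, then $\delta(k)\le 4\ell^2N/k+2\mu$.*

**Summing the dimensions.** For $k<4\mu$ we use $\delta(k)\le N$, and for the other $k\le N$ we use Lemma A.3. Since $\sum_{k\le N}1/k\le3\ell$,

$$
\sum_{k=1}^N\delta(k)\ \le\ 4\mu N+768\,\ell^3N+2\mu N+\ell n k_0\ \le\ 12\,\ell\mu N+768\,\ell^3N\ =:\ D_0 .
$$

By Lemma A.2,

$$
R_e\subseteq\mathfrak p+\sum_{k\le k_*}A_kR_{e-k}\qquad\text{for }e>D_0 .
$$

Applying this inclusion repeatedly to the factors $R_{e-k}$ gives $R_e\subseteq\mathfrak p+\mathfrak a^{n+1}$ for $e>D_0+nk_0$. As $\mu\le m+2\ell$, we have $D_0+nk_0\le18\,\ell\mu N+768\,\ell^3N\le D$. Hence

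$$
R_e\subseteq\mathfrak p+\mathfrak a^{n+1}\qquad\text{for all }e>D. \tag{3}
$$

**Uniform bounds.** Identify $A_k$ with the orthogonal projection $\pi_k$ of $R_k$ onto it. The orthogonal projections of $R_k$ form a compact set. Condition (2) bounds the rank of $1-\pi_k$ on $R_k(S)$ from above, so it is closed. The admissible tuples therefore form a compact set.

Fix $e>D$. Consider the linear map

$$
\Phi_{\mathcal A}:\ \bigoplus_{k=1}^N R_{e-k}\ \oplus\bigoplus_{1\le j_0,\dots,j_n\le k_*}R_{j_0}\otimes\dots\otimes R_{j_n}\otimes R_{e-j_0-\dots-j_n}\ \longrightarrow\ R_e
$$

that sends $f_k\in R_{e-k}$ to $p_kf_k$, and $u_0\otimes\dots\otimes u_n\otimes w$ to $(\pi_{j_0}u_0)\cdots(\pi_{j_n}u_n)\,w$. Its domain does not depend on $\mathcal A$, it is continuous in $\mathcal A$, and it is surjective by (3). By compactness, the right inverses $\Phi_{\mathcal A}^*(\Phi_{\mathcal A}\Phi_{\mathcal A}^*)^{-1}$ have norm at most some $C_e$ independent of $\mathcal A$. So every $f\in R_e$ can be written as

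$$
f=u+\sum_{k=1}^Np_kf_k,\qquad u\in\mathfrak a^{n+1},\quad f_k\in R_{e-k},\quad\|f_k\|\le C_e\|f\| .
$$

Repeat this for each $f_k$ whose degree still exceeds $D$. By induction on the degree, every $f\in R$ of degree at most $d$ satisfies

$$
f\equiv\sum_{|\beta|\le d}p_1^{\beta_1}\cdots p_N^{\beta_N}\,f_\beta\pmod{\mathfrak a^{n+1}},\qquad\deg f_\beta\le D,\quad\|f_\beta\|\le C'\|f\|, \tag{4}
$$

where $C'$ depends only on $n$, $m$ and $d$.

**Symmetrization.** Take the admissible tuple of Lemma A.1, and apply (4) to each entry of $P$ with $d=\deg P$. This gives $P=U+\sum_\beta p^\beta F_\beta$. The entries of $U$ lie in $\mathfrak a^{n+1}$. The matrix polynomials $F_\beta$ have degree at most $D$ and norm bounded independently of $W$.

Apply the averaging operator $\bar F(X)=\frac1{n!}\sum_g g\cdot F(g^{-1}\cdot X)$. It fixes $P$ and commutes with multiplication by the $p_k$, so

$$
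P=\bar U+\sum_\beta p^\beta\bar F_\beta .
$$

The ideal $\mathfrak a$ is stable under $S_n$, so the entries of $\bar U$ lie in $\mathfrak a^{n+1}$. By the Leibniz rule, they vanish on $W$ together with their derivatives of order at most $n$.

Each $\bar F_\beta$ is equivariant of degree at most $D$. By the basis theorem it is a linear combination of the $P_H$, $H\in\mathcal H_D$, with coefficients bounded independently of $W$. Collecting terms gives an expression (1) satisfying (a) and (b), with complex $c_H$. Since $P$, $P_H$, $p_k$ and $W$ are real, we may replace the coefficients of each $c_H$ by their real parts. ∎

**Proof of Lemma A.1.** For $f\in R_k(S)$, the form $X\mapsto f(g\cdot X)$ depends on $g$ only through the restriction of $g^{-1}$ to $S$. There are at most $n^{|S|}$ such restrictions. For each of them, vanishing on $W$ imposes at most $2^m$ independent linear conditions on $f$. ∎

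**Proof of Lemma A.2.** For $1\le i\le N$, let $d_i$ be the least $k\ge1$ with $\delta(k)\le N-i$. We choose $f_i\in\mathfrak b_{d_i}$ inductively so that the zero set of $f_1,\dots,f_i$ has pure dimension $N-i$. Each component of the zero set of $f_1,\dots,f_{i-1}$ has dimension $N-i+1$, so none lies in $Z_{d_i}$. A general element of $\mathfrak b_{d_i}$ therefore vanishes identically on none of them, and serves as $f_i$.

The forms $f_1,\dots,f_N$ vanish together only at $0$. Such forms are a regular sequence, and $R/(f_1,\dots,f_N)$ has Hilbert series $\prod_i(1+t+\dots+t^{d_i-1})$ (Bruns and Herzog, 1993). Thus $R_e\subseteq\mathfrak b$ for $e>\sum_i(d_i-1)$. Finally, $d_i>k$ holds exactly when $i>N-\delta(k)$, so

$$
\sum_i(d_i-1)=\sum_{k\ge1}\#\{i:d_i>k\}=\sum_{k=1}^N\delta(k).\qquad∎
$$

**Proof of Lemma A.3.** Let $Y$ be an irreducible component of $Z_k$, and view the entries $X_{ij}$ as elements of its function field. For a set $E$ of entries, let $\operatorname{rk}E$ be the transcendence degree of $\mathbb C(E)$ over $\mathbb C$. Write $\operatorname{rk}(E'\mid E)=\operatorname{rk}(E\cup E')-\operatorname{rk}E$. The rank of the set of all entries is $\dim Y$.

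*A counting inequality.* Let $k'=\min(k,k_*)$. Suppose that $b+1\ge2$ entries with indices in $S$ are algebraically independent. No nonzero form in these entries vanishes on $Y$, whereas every element of $A_{k'}$ does. Counting the forms of degree $k'$ in these entries and using (2) gives

$$
\Big(1+\frac{k'}b\Big)^b\le\binom{b+k'}{b}\le2^mn^{|S|}. \tag{5}
$$

*Part (i).* Here $k'=k$. We first claim that

$$
\operatorname{rk}(S\times S)\le\mu+\ell|S|\qquad\text{whenever }\mu+\ell|S|\le k. \tag{6}
$$

Otherwise (5) applies with $b=\mu+\ell|S|\le k$. It gives $2^b\le2^{m+\ell|S|}$, which contradicts $\mu>m$.

Let $t=\lfloor k/(4\ell)\rfloor$. Since $k\ge4\mu\ge4\ell$, we have $t\ge k/(8\ell)$ and $\mu+2\ell t\le k$. If $t\ge n$, then (6) with $S=[n]$ gives $\dim Y\le\mu+\ell n$.

If $t<n$, split $[n]$ into at most $2n/t$ parts of size at most $t$. By (6), the block of entries defined by any two parts has rank at most $k$. Rank is subadditive, so

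$$
\dim Y\le(2n/t)^2\,k\le256\,\ell^2N/k .
$$

*Part (ii).* Here $k'=k_0$. Call a row or a column of the matrix a *line*. We claim that

$$
\text{any } j \text{ lines with } j\ell\le2\mu \text{ have total rank at most } \mu+j\ell. \tag{7}
$$

Otherwise they contain $b+1$ independent entries, where $b=\mu+j\ell\le3\mu$. Each entry involves at most one node besides the node of its line, so these entries involve at most $b+1+j$ nodes. Since $k_0/b\ge2n$, inequality (5) gives $(2n)^b\le2^mn^{b+1+j}$. Then $b\le m+(j+1)\ell=b-1$, a contradiction.

We now build a set $E$ of small rank over which all entries are algebraic.

*Step 1: lines of large rank.* Start with $E=\emptyset$. While some line $L$ has $\operatorname{rk}(L\mid E)>2\ell$, add it to $E$. If this happened $j=\lceil\mu/\ell\rceil$ times, we would have $j\ell\le2\mu$ and $\operatorname{rk}E>2j\ell\ge\mu+j\ell$, contradicting (7). So the process stops after $j<\mu/\ell$ lines, and (7) gives $\operatorname{rk}E\le2\mu$. From now on every line has rank at most $2\ell$ over $E$, and this remains true as $E$ grows.

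*Step 2: columns.* Call an entry *free* if it is transcendental over $\mathbb C(E)$. Consider the potential

$$
\Psi(E)=\sum_{i=1}^n\operatorname{rk}(\text{row }i\mid E)\ \le\ 2\ell n .
$$

While there are more than $k$ free entries, some column contains more than $k/n$ of them, and we add that column to $E$. Each row that meets the column in a free entry loses at least one unit of relative rank, and no row gains any. So $\Psi$ drops by more than $k/n$. At most $2\ell N/k$ columns are therefore added, and each raises $\operatorname{rk}E$ by at most $2\ell$. At the end,

$$
\operatorname{rk}E\le2\mu+4\ell^2N/k .
$$

*Step 3: power sums.* Let $x_1,\dots,x_r$ be the remaining free entries, so that $r\le k$. The power sums $p_1,\dots,p_k$ vanish on $Y$, and all other entries are algebraic over $\mathbb C(E)$. Hence $x_1^j+\dots+x_r^j$ is algebraic over $\mathbb C(E)$ for each $j\le r$. By Newton's identities, so are the coefficients of $\prod_i(z-x_i)$, and therefore so are the $x_i$. Thus $r=0$ and $\dim Y=\operatorname{rk}E$, which proves (ii). ∎

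## B Proof of Theorem 2.3

**Part (a).** Let $r=\lfloor(n-1)/2\rfloor$ and $s=r+1$. Then $r+s\le n$ and $rs\ge(n^2-2n)/4$. Label two disjoint sets of nodes by $\mathbb Z_r$ and $\mathbb Z_s$. For $i\in\mathbb Z_r$ and $j\in\mathbb Z_s$ put

$$
\theta_{ij}=2\pi(i/r+j/s),\qquad X(\theta)_{ij}=\cos(\theta+\theta_{ij}),
$$

and let all other entries of $X(\theta)$ be zero.

Shifting the two sets cyclically by $i$ and $j$ turns $X(\theta)$ into $X(\theta+\theta_{ij})$. So every equivariant $P$ satisfies

$$
P(X(\theta))_{ij}=P(X(\theta+\theta_{ij}))_{00},
$$

where $00$ denotes the entry of the block with $i=0$ and $j=0$. If $\deg P\le D$, then $\theta\mapsto P(X(\theta))_{00}$ is a trigonometric polynomial of degree at most $D$. Hence, for $X=X(1)$, the $r\times s$ blocks of the matrices $P_H(X)$, $H\in\mathcal H_D$, span a space of dimension at most $2D+1$.

The $rs$ entries in the block of $X$ are distinct, because $r$ and $s$ are coprime and $\pi$ is irrational. The entrywise powers of $X$ are values of equivariant polynomials, and their blocks span a space of dimension $rs$ by the Vandermonde determinant. Therefore $2D+1\ge rs$. ∎

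**Part (b).** Let $q=\lfloor(n^2-n)/a\rfloor\ge2$, and choose $a$ disjoint groups of $q$ off-diagonal entries. Let $W$ consist of the matrices with diagonal $(1,\dots,n)$ in which entry $t\in\{0,\dots,q-1\}$ of group $b$ equals

$$
\alpha_b\cos(2\pi t/q)+\beta_b\sin(2\pi t/q),\qquad\alpha,\beta\in\mathbb R^a,
$$

and all other entries are zero. Its complexity is at most $\lceil2a\log_2(n^2+1)\rceil\le6a\ell$.

A polynomial identity on $W$ remains valid for complex parameters. Substitute $\alpha_b=u_b$ and $\beta_b=\sqrt{-1}\,u_b$, so that the entries of group $b$ become $u_b\zeta^t$ with $\zeta=e^{2\pi\sqrt{-1}/q}$. Then $p_k$ is a constant plus $q\sum_bu_b^k$ if $q$ divides $k$, and a constant otherwise. By Newton's identities, every $p_k$ is congruent to a constant modulo the homogeneous ideal

$$
\mathfrak q=\Big(\sum_bu_b^{q},\ \sum_bu_b^{2q},\ \dots,\ \sum_bu_b^{aq}\Big)\subset\mathbb C[u_1,\dots,u_a].
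$$

So each entry of an expression (1) is congruent modulo $\mathfrak q$ to a polynomial of degree at most $D$.

The generators of $\mathfrak q$ vanish together only at $0$. By the Hilbert series formula used in Lemma A.2, there is a monomial $f\notin\mathfrak q$ of degree

$$
\sum_{j=1}^a(jq-1)\ \ge\ \frac{qa^2}{4}\ \ge\ \frac{a(n^2-n)}8 .
$$

Let $\hat f(X)$ be the same monomial in the entries with $t=0$. Let $\lambda(X)$ be a polynomial in the diagonal entries that equals $1$ at $(1,\dots,n)$ and $0$ at all other permutations of this vector. The map with every entry equal to $\sum_{g\in S_n}(\lambda\hat f)(g\cdot X)$ is an equivariant polynomial, and after the substitution its entries equal $f$.

If this polynomial agrees on $W$ with an expression (1), then $f$ is congruent modulo $\mathfrak q$ to a polynomial of degree at most $D$. Since $\mathfrak q$ is homogeneous and $f\notin\mathfrak q$, this forces $D\ge\deg f$. ∎

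## C Proof of Corollary 3.1

We show that there is a constant $L$ such that

$$
|F(X)_{ij}-F(Y)_{i'j'}|\le L\,\big\|\Theta(X)_{ij}-\Theta(Y)_{i'j'}\big\| \tag{8}
$$

for all $X,Y\in\Omega$ and all pairs of entries.

Suppose first that $F$ is a polynomial. For $k\le n^2$, the map $p_k\mathbf 1\mathbf 1^T$ is equivariant of degree at most $D$. So $p_k(X)$ is a fixed linear function of $\Theta(X)_{ij}$, the same for all $i,j$.

Apply Theorem 2.2 with $m=1$ and $W=\{X,Y\}$. It gives a polynomial $\varphi_W$ with $F(Z)_{ij}=\varphi_W(\Theta(Z)_{ij})$ for $Z\in W$ and all $i,j$. The degree and coefficients of $\varphi_W$ are bounded independently of $W$. These polynomials therefore have a common Lipschitz constant on a ball containing all feature vectors of graphs in $\Omega$. This proves (8).

Now let $F$ be smooth. By Schwarz (1975) and Poénaru (1976), a $C^\infty$ map equivariant under a compact linear group is a finite sum of equivariant polynomials, each multiplied by a $C^\infty$ function of finitely many invariant polynomials. Regard an invariant $h$ as the equivariant polynomial $h\mathbf 1\mathbf 1^T$. Then $F(X)_{ij}$ is a smooth function of the $(i,j)$ entries of finitely many equivariant polynomials, so (8) follows from the polynomial case.

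By (8), the rule $\Theta(X)_{ij}\mapsto F(X)_{ij}$ is a well-defined Lipschitz function on a subset of Euclidean space. Every such function extends to a Lipschitz function $\varphi$ on the whole space (McShane, 1934). ∎
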